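# Factor models with many factors: how weak can a priced factor be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the risk premium on one factor in a linear pricing model with $N$ assets and a growing number $k<N$ of observed factors. The other factors may be strong, weak, useless or redundant. The errors are Gaussian with an arbitrary unknown covariance matrix. Let $\mu^2$ be the concentration parameter of the part of the factor's betas that the other betas do not span. Given a bound on the Sharpe ratio, and more periods than assets and factors combined, the premium can be estimated consistently if and only if $\mu^2\log^2k/\sqrt{Nk}\to\infty$. For long samples and $\mu^2=O(\sqrt{Nk})$ we find the minimax error above this boundary, including its constant, which is determined by the conformal radius of an explicit planar domain. The optimal estimator extrapolates two-pass regressions with complex ridge penalties. The same construction gives a confidence interval that is valid without any identification assumption and whose half-length is asymptotically at most twice the minimax error.

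*Key words:* risk premia, two-pass procedure, weak factors, many factors, weak identification, minimax estimation, dimensionality asymptotics.

*JEL classification codes:* C13, C38, C55, C58, G12.

## 1 Introduction

Empirical asset pricing has produced hundreds of candidate factors (Harvey, Liu and Zhu, 2016). Many have betas that can barely be told from zero, which invalidates the two-pass procedure (Kan and Zhang, 1999; Kleibergen, 2009). Anatolyev and Mikusheva (2022), AM below, showed how a large cross-section helps. Their sample-splitting estimator is consistent when some betas are of order $T^{-1/2}$, where $T$ is the number of periods, and the errors contain missing factors.

AM also warn against discarding weak priced factors, since doing so distorts inference on the remaining premia. A researcher who follows this advice keeps a long list of factors, and their theory then no longer applies. It holds the number of factors fixed and requires every combination of them to have betas of order at least $T^{-1/2}$.

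We remove both restrictions and determine when a risk premium can still be learned. Let $\mu^2$ be the precision that the second-pass GLS estimate of the premium would have if all betas were known. With one factor the problem is one of many weak instruments, where the boundary for consistency is $\mu^2/\sqrt N\to\infty$ (Chao and Swanson, 2005; Mikusheva and Sun, 2022). We prove that with $k$ factors the boundary is

$$\frac{\mu^2\log^2k}{\sqrt{Nk}}\to\infty. \tag{1}$$

Here $k$ may grow arbitrarily slowly or in proportion to $N$, and there is no rank or sparsity condition on the other betas.

The quantity $\sqrt{Nk}$ is the operator norm of the noise in the second-pass Gram matrix. By (1), a premium can be recovered when its signal lies below this noise level, but only by a factor smaller than $\log^2k$. A weak factor in the sense of AM has $\mu^2\asymp N$, so it satisfies (1). When $k$ is proportional to $N$, however, the best uniform error is of order $1/\log N$, against $N^{-1/2}$ in their setting. For $T/N\to\infty$ we also obtain the exact constant.

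Recent work on weak factors addresses other questions. Giglio, Xiu and Zhang (2025) select test assets, Pesaran and Smith (2024) allow factors of different strengths and pricing errors, and Kleibergen and Zhan (2025) treat short panels with unobserved factors. Feng, Giglio and Xiu (2020) handle many factors through sparsity. Guggenberger, Kleibergen and Mavroeidis (2019) construct subvector tests that are robust to weakly identified nuisance parameters. Dang, Patil and Rinaldo (2026) study prediction with many regressors whose measurement error vanishes. We know of no earlier necessary and sufficient condition for learning one coefficient among a growing number of arbitrarily weakly identified ones.

Several tools are borrowed. The resolvent approximations are versions of those of Marchenko and Pastur (1967), Biane (1997) and Dozier and Silverstein (2007). We rederive them because we need uniformity in $k/N$ and in the betas. An estimated change of spectral variable is used by Vallet, Loubaton and Mestre (2012) and, for linear functionals in high-dimensional regression, by Lu (2026). Logarithmic gains from approximation theory appear in Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and Kong and Valiant (2017) recover spectra below the noise level from moments. Our interval follows the strict-bounds approach of Stark (1992). The lower bound draws on the mixing of eigenvectors under added noise (Bourgade and Yau, 2017) and on two-scale entropy arguments (Grunewald, Otto, Villani and Westdickenberg, 2009).

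Section 2 describes the problem and Section 3 lists the assumptions. Section 4 states the main theorem and the lower bound. Sections 5 and 6 construct the estimator and the confidence interval. All proofs are in the Appendix.

*Notation.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, $e_j$ for a coordinate vector, $\mathbb R_+=[0,\infty)$, $\mathbb D$ for the open unit disc, and $\operatorname{sinc}x=\sin(x)/x$. A prime transposes a matrix and differentiates a scalar function.

## 2 Formulation of the problem

The $N$ excess returns $r_t$ and the $k$ observed factors $F_t$ satisfy

$$r_t=\beta\lambda^0+\beta(F_t-EF_t)+\varepsilon_t=\beta\lambda+\beta\widetilde F_t+\varepsilon_t,\qquad t=1,\dots,T. \tag{2}$$

Here $\widetilde F_t=F_t-\bar F$, and $\lambda=\lambda^0+\bar F-EF_t$ is the vector of ex-post risk premia (Shanken, 1992). The target is $\lambda_1$. Under the usual conditions it differs from $\lambda_1^0$ by $O_p(T^{-1/2})$, which is negligible at the rates found below.

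**Strength of a factor.** Partition $\beta=(\beta_1,\beta_2)$, where $\beta_1$ is the first column, and let $\Sigma=\operatorname{var}(\varepsilon_t)$. Define

$$\mu^2=\min_{b\in\mathbb R^{k-1}}T(\beta_1-\beta_2b)'\Sigma^{-1}(\beta_1-\beta_2b),\qquad s=\frac{(Nk)^{1/4}}{\mu}.$$

A larger $s$ means a weaker factor, and (1) reads $s/\log k\to0$.

**Example 1.** The first factor has betas of order $T^{-1/2}$. A fixed share of their squared norm is unexplained by the other betas and by the loadings on missing factors, and the idiosyncratic covariance matrix has eigenvalues of order one. Then $\mu^2\asymp N$ and $s\asymp(k/N)^{1/4}$. This is the weak factor of AM. $\square$

**Example 2.** A few factors are strong. The rest are so nearly useless or redundant that all but $o(k)$ eigenvalues of $T\beta'\Sigma^{-1}\beta$ are $o(\sqrt{Nk})$. The exact constant below takes its simplest form in this case. $\square$

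## 3 Setup and assumptions

### 3.1 Model

The following assumptions are maintained throughout. All probabilities are conditional on the factors.

**Assumption FACTORS.** $T^{-1}\sum_t\widetilde F_t\widetilde F_t'=I_k$.

**Assumption ERRORS.** The $\varepsilon_t$ are independent $N(0,\Sigma)$, with $\Sigma$ positive definite and unknown.

**Assumption PREMIA.** $\|\lambda\|\le\bar\lambda$ for a known constant $\bar\lambda>0$.

**Assumption DIMENSIONS.** $k\to\infty$, $\rho=\sqrt{k/N}\to\rho_0\in[0,1)$, and $\liminf T/(N+k)>1$.

Let $\widehat\beta$ be the first-pass OLS estimate and $\bar r$ the vector of average returns. Put $n=\sqrt{Nk}$, $B=\sqrt T\,\Sigma^{-1/2}\beta$ and $G=B'B/n$. Then

$$X=\sqrt T\,\Sigma^{-1/2}\widehat\beta=B+U,\qquad y=\sqrt T\,\Sigma^{-1/2}\bar r=B\lambda+u. \tag{3}$$

The entries of $(U,u)$ are independent standard normal and are independent of the first-pass residuals. We denote the empirical distribution of the eigenvalues of $G$ by $\nu_G$.

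Let $\Theta(\bar s)$ be the set of $(\beta,\lambda,\Sigma)$ that satisfy the assumptions and have $s\le\bar s$. The bound $\bar s$ may change with the sample size. The set $\Theta(\infty)$ leaves $\beta$ unrestricted. Fix $\alpha\in(0,1/2)$ and define the minimax error

$$\mathcal R(\bar s)=\inf\Big\{x:\ \sup_{\Theta(\bar s)}P(|\widehat\lambda-\lambda_1|>x)\le\alpha\ \text{ for some estimator }\widehat\lambda\Big\}.$$

### 3.2 Discussion of assumptions

Assumption FACTORS is a normalization. Once the first factor has unit sample variance, the others can be orthonormalized without changing $\lambda_1$ or $\mu$. Then $\|\lambda\|$ is the largest Sharpe ratio implied by the premia, so Assumption PREMIA is a good-deal bound (Cochrane and Saá-Requejo, 2000). It takes the place of a rank condition.

Assumption ERRORS allows any number of missing factors of any strength, and any idiosyncratic cross-sectional dependence. In two respects we assume more than AM: the errors are Gaussian and homoskedastic over time, and $T$ exceeds $N+k$. The results are asymptotic, and we make no claim about their accuracy for small $k$.

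## 4 Asymptotic limits of estimation

The exact constant requires one more definition. For $\rho\in[0,1)$, a probability measure $\nu$ on $[0,\infty]$ and $w\in\mathbb C$, let

$$A_j(w)=\int\frac{x^j\,\nu(dx)}{|x-w|^2}\quad(j=0,1),\qquad \Phi_{\rho,\nu}(w)=\rho A_1+\sqrt{(1-\rho^2)A_0+\rho^2|w|^2A_0^2}. \tag{4}$$

The integrands vanish at $x=\infty$, and $\Phi=\infty$ where $A_0=\infty$.

Let $D$ be the connected component of $\{\Phi_{\rho,\nu}>1\}$ that contains zero. By Lemma 1 it is simply connected. Let $r(\rho,\nu)=\varphi_0'(0)$ be its conformal radius, where $\varphi_0$ maps $\mathbb D$ conformally onto $D$ with $\varphi_0(0)=0$ and $\varphi_0'(0)>0$. Set $r(\rho,\nu)=0$ if $\Phi_{\rho,\nu}(0)\le1$. Finally, let

$$r_*=\sup_\nu r(\rho_0,\nu).$$

In Example 2, $\nu$ is the point mass at zero. Then $\Phi(w)=1/|w|$, $D=\mathbb D$ and $r=1$. For every $\nu$ we have $\Phi(-x)\le5/(4x)$ for $x>0$, so Koebe's quarter theorem gives $1\le r_*\le5$.

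**Theorem 1.** *Let $\bar s$ be a sequence of positive numbers.*

*(i) An estimator of $\lambda_1$ that is consistent uniformly over $\Theta(\bar s)$ exists if and only if $\bar s/\log k\to0$.*

*(ii) If $\liminf\bar s>0$, then $\mathcal R(\bar s)\asymp\min\{1,\bar s/\log k\}$.*

*(iii) If $\liminf\bar s>0$, $\bar s/\log k\to0$ and $T/N\to\infty$, then*

$$\mathcal R(\bar s)=(1+o(1))\,\frac\pi2\sqrt{r_*}\;\frac{\bar\lambda\,\bar s}{\log k}.$$

The limit in (iii) does not depend on $\alpha$. To first order the premium behaves like a partially identified parameter: in the worst case the data confine it to an interval and cannot distinguish the two endpoints.

The lower bound also holds near each given spectrum, and with $\Sigma$ known.

**Theorem 2.** *Let $r=r(\rho_0,\nu)>0$, let $\mathcal N$ be a weakly open neighborhood of $\nu$, and let $\epsilon>0$. There is $\delta_0>0$ such that, if $\liminf\bar s>0$, every sequence of estimators satisfies*

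$$\liminf\ \sup\ P\Big(|\widehat\lambda-\lambda_1|>(1-\epsilon)\frac\pi2\sqrt r\,\bar\lambda\min\Big\{\frac{\bar s}{\log k},\delta_0\Big\}\Big)\ge\frac12-\epsilon.$$

*The supremum is over the points of $\Theta(\bar s)$ with $\Sigma=I_N$ and $\nu_G\in\mathcal N$.*

In the least favorable models, the premia load on eigenspaces of $G$ whose eigenvalues are mostly of order $1/\log^2k$. They are aligned with the target factor on these eigenspaces, with alternating signs. The alternation cancels in smooth second-pass statistics but does not cancel in $\lambda_1$.

The main difficulty is to rule out all other statistics. We add the last part of the first-pass noise gradually. Rotation invariance shows that information not carried by smooth statistics dissipates rapidly as this noise is added. Lemma 7 makes the argument precise.

## 5 Extrapolation estimator of the risk premium

### 5.1 Idea of the proposed solution

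Let $\Psi$ be the $2\times2$ matrix-valued measure on $\mathbb R_+$ defined by

$$\int g\,d\Psi=(e_1,\lambda)'g(G)(e_1,\lambda).$$

It is positive semidefinite, and

$$\Psi_{11}(\mathbb R_+)=1,\qquad\Psi_{22}(\mathbb R_+)=\|\lambda\|^2,\qquad\Psi_{12}(\mathbb R_+)=\lambda_1,\qquad\int x^{-1}d\Psi_{11}=s^2. \tag{5}$$

A ridge second pass on the true betas, with penalty $-w$, would return

$$Q(w)=e_1'(G-w)^{-1}G\lambda=\int\frac{x}{x-w}\,d\Psi_{12},$$

and $Q(0)=\lambda_1$. A ridge second pass on the estimated betas returns the same function at a different penalty, up to an error of about $k^{-1/2}$. That effective penalty can itself be estimated.

When $T/N$ is large, complex penalties reach every non-real $w$ with $\Phi(w)<1$. It remains to continue $Q$ analytically across $D$ to the origin. A precision of $k^{-1/2}$ outside $D$ gives a resolution of $1/\log k$ in the variable $\sqrt x$ near zero. This is the source of the logarithm in (1).

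### 5.2 Algorithm

(1) Run the first pass and obtain residuals $\widehat\varepsilon_t$. Put $\phi=N/(T-N)$ and

$$\widehat\Sigma=\frac1{T-N}\sum_t\widehat\varepsilon_t\widehat\varepsilon_t',\qquad\widehat A=\frac{T\widehat\beta'\widehat\Sigma^{-1}\widehat\beta-NI_k}{n},\qquad\widehat a=\frac{T\widehat\beta'\widehat\Sigma^{-1}\bar r}{n}.$$

(2) For $\operatorname{Im}z>0$ compute $\widehat m=k^{-1}\operatorname{tr}(\widehat A-z)^{-1}$ and

$$\widehat\chi=1+\phi\rho(1+\rho z)\widehat m,\qquad\widehat\zeta=z+\phi(1+\rho z)^2\widehat m,$$

$$\widehat d=1+\rho\widehat m/\widehat\chi,\qquad\widehat w=\widehat d\,\big[\widehat\zeta+\rho+(1+\rho z)\widehat m\big].$$

Let $\mathcal Z$ be the set of $z$ with $|z|\le\log k$, $\min\{\operatorname{Im}z,\operatorname{Im}\widehat\zeta\}\ge1/\log k$ and $\widehat w\notin\mathbb R_+$.

(3) For $z\in\mathcal Z$ compute

$$\widehat Q_1(z)=\frac{e_1'(\widehat A-z)^{-1}e_1}{\widehat\chi\,\widehat d},\qquad\widehat Q_2(z)=e_1'(\widehat A-z)^{-1}\widehat a.$$

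(4) Let $\Delta=k^{-1/2}\exp(\sqrt{\log k})$. Call a real positive semidefinite $2\times2$ matrix measure $\widetilde\Psi$ on $\mathbb R_+$ *feasible* if

$$\widetilde\Psi_{11}(\mathbb R_+)=1,\qquad \widetilde\Psi_{22}(\mathbb R_+)\le\bar\lambda^2,\qquad \int x^{-1}d\widetilde\Psi_{11}\le\bar s^2,$$

and, for all $z\in\mathcal Z$,

$$\Big|\widehat Q_1(z)-\int\frac{d\widetilde\Psi_{11}}{x-\widehat w(z)}\Big|\le\Delta,\qquad\Big|\widehat Q_2(z)-\int\frac{x\,d\widetilde\Psi_{12}}{x-\widehat w(z)}\Big|\le\Delta. \tag{6}$$

(5) Let $\mathcal I(\bar s)$ be the set of values of $\widetilde\Psi_{12}(\mathbb R_+)$ over feasible measures. It is an interval, and its endpoints solve two convex programs. The estimator $\widehat\lambda_1$ is its midpoint, or zero if it is empty.

### 5.3 Consistency and optimality

**Theorem 3.** *Let $\liminf\bar s>0$. For a constant $C$, with probability tending to one uniformly over $\Theta(\bar s)$, the interval $\mathcal I(\bar s)$ contains $\lambda_1$ and has length at most $C\bar s/\log k$. If $T/N\to\infty$, then along any sequence in $\Theta(\bar s)$ with $\nu_G\to\nu$, with probability tending to one,*

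$$|\widehat\lambda_1-\lambda_1|\le\Big(\frac\pi2\sqrt{r(\rho_0,\nu)}+o(1)\Big)\frac{\bar\lambda\,\bar s}{\log k}.$$

The algorithm does not use $\nu$, yet it attains the constant of Theorem 2 at every $\nu$.

**Remark.** If $\Sigma$ is known, take $\widehat\Sigma=\Sigma$ and $\phi=0$. The conclusions stated for $T/N\to\infty$ then hold for any $T>k$. System (3) is also the reduced form of a Gaussian instrumental variables model with $N$ instruments, $k$ endogenous regressors and identity reduced-form covariance. Thus (1) is the boundary for one coefficient in that model as well.

## 6 Inference without identification assumptions

The interval $\mathcal I(\infty)$ drops the constraint involving $\bar s$, so it uses no information about the strength of any factor.

**Theorem 4.** *We have $\inf_{\Theta(\infty)}P(\lambda_1\in\mathcal I(\infty))\to1$. Let $\liminf\bar s>0$. For a constant $C$, the length of $\mathcal I(\infty)$ is at most $C\bar s/\log k$ with probability tending to one uniformly over $\Theta(\bar s)$. If $T/N\to\infty$, then along any sequence in $\Theta(\bar s)$ with $\nu_G\to\nu$, with probability tending to one, its half-length is at most*

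$$\Big(\pi\sqrt{r(\rho_0,\nu)}+o(1)\Big)\frac{\bar\lambda\,\bar s}{\log k}.$$

One interval therefore covers $\lambda_1$ for all betas and shrinks to a point whenever (1) holds. By Theorem 2, no valid interval shrinks uniformly when (1) fails. Ignorance of the strength of identification costs at most a factor of two.

## Appendix A: proofs

Positive constants $c$ and $C$ may change from line to line, and $k$ is taken large. Besides Gaussian integration by parts and the standard bounds on extreme singular values of Gaussian matrices, we use two facts.

*Poincaré inequality.* For a function $F$ of a standard normal vector and $q\ge2$, $E|F-EF|^q\le C_qE\|\nabla F\|^q$.

*Cauchy–Pompeiu formula.* For smooth compactly supported $F$ on $\mathbb C$,

$$F(x)=\frac1\pi\int\frac{\bar\partial F(w)}{x-w}\,d^2w. \tag{7}$$

The order-$j$ extension of $\psi\in C_c^\infty(\mathbb R)$ is $\widetilde\psi(x+iy)=\sum_{l\le j}\psi^{(l)}(x)(iy)^l/l!$, multiplied by a cutoff in $y$. It satisfies $|\bar\partial\widetilde\psi|\le C|y|^j$.

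### A.1 Preliminaries

Write $\Omega=\{w:\operatorname{Im}w>0,\ \Phi_{\rho,\nu}(w)<1\}$ and

$$f(w)=\int\frac{\nu(dx)}{x-w},\qquad Z(w)=w(1-\rho f)^2-\rho-(1-\rho^2)f.$$

Substituting $f=A_1-\bar wA_0$ gives

$$\operatorname{Im}Z(w)=\operatorname{Im}w\,\big[(1-\rho A_1)^2-(1-\rho^2)A_0-\rho^2|w|^2A_0^2\big]. \tag{8}$$

Thus $\operatorname{Im}Z>0$ on $\Omega$, and $\operatorname{Im}Z=0$ where $\Phi=1$.

**Lemma 1.** *The function $\Phi_{\rho,\nu}(w)$ is lower semicontinuous in $(\rho,\nu,w)$. The set $\Omega$ is connected, and $D$ is simply connected. With at most one exception, each $w\notin\mathbb R_+$ with $\Phi(w)\le1$ is an endpoint of an arc in $\Omega$ or in its complex conjugate, along which the modulus is at least $|w|$.*

**Proof.** Replacing $|x-w|^2$ by $|x-w|^2+1/j$ expresses $\Phi$ as an increasing limit of continuous functions.

If $\nu$ is supported on $\{0,\infty\}$, then $\Phi$ is a multiple of $1/|w|$ and the other claims are clear. Otherwise $\Phi(xe^{i\sigma})$ is strictly decreasing in $\sigma\in(0,\pi]$ for each $x>0$.

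Now regard $A_0$ and $A_1$ at $w=-x$ as functions of $x>0$. Then $A_0'<0$ and $A_1'+xA_0'=-2A_0$. The derivative of the square root in (4) is

$$\frac{\rho^2xA_0^2+\{(1-\rho^2)/2+\rho^2x^2A_0\}A_0'}{\sqrt{(1-\rho^2)A_0+\rho^2x^2A_0^2}}<\rho A_0+\rho xA_0'.$$

Hence $\Phi(-x)$ is strictly decreasing. From any point we can therefore move along a circle to the negative axis, and then to $-\infty$, with $\Phi$ decreasing. The claims follow. The possible exception is the negative point at which $\Phi=1$. $\square$

In the next lemma $X=B+U$ is $N\times p$, with $p\in\{k,k+1\}$ and $B$ arbitrary. Let $G=B'B/n$, and let $f,Z,\Phi$ refer to the measure with mass $1/k$ at each eigenvalue of $G$. Define

$$A=\frac{X'X-NI}{n},\qquad R=(A-z)^{-1},\qquad m=\frac{\operatorname{tr}R}{k},\qquad\bar m=Em,$$

$$d=1+\rho\bar m,\qquad\omega=z+\rho+(1+\rho z)\bar m,\qquad w=w(z)=d\omega.$$

We write $a\lesssim b$ for $a\le L^Cb$.

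**Lemma 2.** *Let $L\ge2$, $|z|\le L$ and $\operatorname{Im}z\ge1/L$. The following hold uniformly in $B$.*

*(i) $|d|$, $1/|d|$, $|w|$ and $1/\operatorname{dist}(w,\mathbb R_+)$ are all $\lesssim1$.*

*(ii) As functions of $U$, the entries of $R$ have Lipschitz constants $\lesssim k^{-1/2}$, and $m$ has Lipschitz constant $\lesssim1/k$.*

*(iii) $\|ER-d(G-w)^{-1}\|+|Z(w)-z|\lesssim1/k$, and*

$$n^{-1/2}\|E[XR]-B(G-w)^{-1}\|\lesssim(1+\|G\|)/k.$$

*(iv) If $L\le k^c$ for a small enough $c$, then $w\in\Omega$.*

**Proof.** (i) Since $I+\rho A$ is positive semidefinite, $\operatorname{Im}\omega\ge\operatorname{Im}z$. Also $\operatorname{Im}d=\rho\operatorname{Im}\bar m\ge\rho|\bar m|^2\operatorname{Im}z$. Considering whether or not $\rho|\bar m|\le1/2$ gives $|d|\ge1/(4L)$. For $x\ge0$,

$$|x-w|=|d|\,|x/d-\omega|\ge|d|\operatorname{Im}z.$$

The upper bounds are immediate.

(ii) We have $\|R\|\le L$ and $\|XR\|\lesssim\sqrt N$. The differential of $R$ in direction $H$ is $-n^{-1}R(H'X+X'H)R$. Both bounds follow.

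(iii) Integration by parts gives

$$E[UR]=-E[\rho mXR]-n^{-1}E[XR^2],$$

$$E[U'XR]=N\,ER-n^{-1}E[\operatorname{tr}(X'XR)R+RX'XR].$$

Use $X'XR/n=I+(z+1/\rho)R$, and replace $m$ by $\bar m$ with the help of (ii). This yields

$$d\,E[XR]=B\,ER-\mathcal E_1,\qquad n^{-1}B'E[XR]=I+\omega ER+\mathcal E_2,$$

where $\|\mathcal E_1\|\lesssim k^{-1/2}$ and $\|\mathcal E_2\|\lesssim1/k$. Eliminating $E[XR]$,

$$(G-w)ER=dI+d\mathcal E_2+n^{-1}B'\mathcal E_1.$$

Since $\|(G-w)^{-1}B'\|\lesssim\sqrt n$ and $n\ge k$, the two matrix bounds follow. Taking traces gives $|f(w)-\bar m/d|\lesssim1/k$. Substituting $\bar m/d$ for $f$ in $Z(w)$ gives exactly $z$.

(iv) We may enlarge $L$ to exceed any fixed constant. By (iii), $\operatorname{Im}Z(w)>0$ on the connected set of admissible $z$. By (8), $\operatorname{Im}w\neq0$ and $\Phi(w)\ne1$ there. At $z=iy$, with $y$ a large constant, $|w-z|$ is bounded independently of $y$, so $w\in\Omega$. Continuity completes the proof. $\square$

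### A.2 Upper bounds

Let $w_N(\cdot)$ be the function $w(\cdot)$ of Lemma 2 for the augmented matrix $X_+=(X,y)$.

**Lemma 3.** *With probability tending to one uniformly over $\Theta(\infty)$, the true $\Psi$ satisfies (6), and $\sup_{z\in\mathcal Z}|\widehat w(z)-w_N(\widehat\zeta(z))|\le\Delta$. On the same event, the condition $\widehat w\notin\mathbb R_+$ in the definition of $\mathcal Z$ is implied by the others.*

**Proof.** Take $L=\log k$. A subscript $+$ marks the $(k+1)$-dimensional matrices formed from $(X,y)$, $(B,B\lambda)$ or $(\widehat\beta,\bar r)$. By interlacing, $\widehat m$ differs from $\widehat m_+=k^{-1}\operatorname{tr}\widehat R_+$ by $\lesssim1/k$. We may therefore compute $\widehat\chi$ and $\widehat\zeta$ from $\widehat m_+$.

*Step 1: the effect of estimating $\Sigma$.* Condition on $X_+$. Put

$$T_1=T-N,\qquad P=(I+\rho A_+)^{-1},\qquad\widehat P=(I+\rho\widehat A_+)^{-1}.$$

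If $V$ is Wishart $W_N(j,I)$ with $j\ge N$, and $X_+$ has full column rank $p$, then $(X_+'V^{-1}X_+)^{-1}$ is $W_p(j-N+p,(X_+'X_+)^{-1})$ (Muirhead, 1982, Theorem 3.2.11). Hence we can write $\widehat P=P^{1/2}Y'YP^{1/2}/T_1$, where $Y$ is a standard normal $T_1\times(k+1)$ matrix.

Let $\theta=1/(1+\rho z)$ and $H=(\widehat P-\theta)^{-1}$. Then

$$\widehat PH=I+\theta H=-\frac{\widehat R_+(z)}{\rho\theta},\qquad\widehat\chi=1-\frac{\operatorname{tr}\widehat PH}{T_1},\qquad1+\rho\widehat\zeta=\frac{\widehat\chi}{\theta}.$$

Integration by parts in $Y$ gives $E[\widehat PH]=P\,E[\widehat\chi H-\widehat PH^2/T_1]$. Rearranging,

$$(A_+-E\widehat\zeta)\,E\widehat R_+=(E\widehat\chi)I+\theta\mathcal E_3,\qquad\mathcal E_3=\frac{E[\widehat PH^2]}{T_1}-E[(\widehat\chi-E\widehat\chi)H]. \tag{9}$$

We have $|\theta|^{\pm1}\lesssim1$, and $\|\widehat P^jH\|\lesssim1/\rho$ for $j=0,1/2,1$. Also

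$$\|P^{1/2}H\|\le\|\widehat P^{1/2}H\|\,\sqrt{T_1}/\sigma_{\min}(Y).$$

By Assumption DIMENSIONS, $E[T_1/\sigma_{\min}(Y)^2]\le C$ and $T_1\rho^2\ge ck$. The gradient of an entry of $H$ thus has root mean square norm $\lesssim T_1^{-1/2}\rho^{-2}$. For $\operatorname{tr}H$ the bound is $\sqrt k$ times as large.

The Poincaré inequality now gives standard deviations $\lesssim k^{-1/2}$ for the entries of $\widehat R_+$, $\lesssim1/k$ for $\widehat m_+$, and $\lesssim\rho/k$ for $\widehat\chi$. In particular, $\|\mathcal E_3\|\lesssim1/k$.

*Step 2: uniformity in $z$.* Consider the normalized traces of $\widehat R_+$ and $R_+$, and their entries with indices in $\{1,k+1\}$. Center the former conditionally on $X_+$ and the latter unconditionally. These centered functions are analytic in $z$. The mean value property and Markov's inequality turn their pointwise second moment bounds into uniform bounds, at the cost of a power of $L$.

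Combine (9) with Lemma 2 at the point $\widehat\zeta$. With probability tending to one, uniformly over $z$ meeting the first two conditions that define $\mathcal Z$,

$$|\widehat m-\widehat\chi\,\bar m(\widehat\zeta)|+|\widehat w-w_N(\widehat\zeta)|+\big|[\widehat R_+-\widehat\chi\widehat d\,(G_+-\widehat w)^{-1}]_{ij}\big|\lesssim k^{-1/2}$$

for $i,j\in\{1,k+1\}$. Here we used $1/|\widehat\chi|\lesssim1$, which follows from $\widehat\chi=\theta(1+\rho\widehat\zeta)$. By Lemma 2(i), $\widehat w\notin\mathbb R_+$.

*Step 3: removing the last column.* With $p=k+1$, block inversion gives

$$\widehat Q_2=-\frac{\widehat R_{+,1p}}{\widehat R_{+,pp}},\qquad\widehat\chi\widehat d\,\widehat Q_1=\widehat R_{+,11}-\frac{\widehat R_{+,1p}^2}{\widehat R_{+,pp}}.$$

The same operations on $(G_+-\widehat w)^{-1}$ give the two integrals in (6) for $\Psi$. The divisions are stable because

$$\big|[(G_+-\widehat w)^{-1}]_{pp}\big|^{-1}=|\widehat w|\,\big|1+\lambda'G(G-\widehat w)^{-1}\lambda\big|\lesssim1.$$

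Finally, $L^Ck^{-1/2}=o(\Delta)$. $\square$

Let $F$ be a nonempty finite union of closed discs in $\mathbb C\setminus\mathbb R_+$. Let $h_F(w)$ be the probability that planar Brownian motion started at $w$ hits $F$ before $\mathbb R_+$. Take $\sqrt w$ in the upper half-plane. Reflection of the positive harmonic function $h_F(\sigma^2)$ in the real axis shows that

$$h_F(w)=(2\kappa_F+o(1))\operatorname{Im}\sqrt w\qquad\text{as }w\to0,$$

for some $\kappa_F>0$.

For a measure $\vartheta$ on $\mathbb R_+$, let $Q_\vartheta(w)=\int x(x-w)^{-1}d\vartheta$. Let $\vartheta^\epsilon$ be the average of the images of $\vartheta$ under $x\mapsto e^tx$, where $t$ has a fixed smooth density supported in $[-\epsilon,\epsilon]$.

**Lemma 4.** *Fix $0<\kappa<\kappa_F$ and a neighborhood $F_1$ of $F$, and let $\tau=\kappa\log k$. For each small $\epsilon>0$ there is a function $0\le\psi\le1$ with the following property. Suppose that $\vartheta$ has total variation $O(1)$ and that $|Q_\vartheta|=O(\Delta)$ on $F_1$. Suppose that $g$ is entire, $g(0)=1$ and $|g(w)|\le\exp(\tau\operatorname{Im}\sqrt w)$. Then*

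$$\Big|\vartheta(\mathbb R_+)-\int g\psi\,d\vartheta^\epsilon\Big|=O(\tau^{-3}).$$

**Proof.** The function $Q_{\vartheta^\epsilon}$ is an average of dilations of $Q_\vartheta$, so it is $O(\Delta)$ on $F$. It is $O(1)$ on $\mathbb C\setminus\mathbb R_+$, because the Cauchy transform of a smooth compactly supported density is bounded. The two-constants theorem (Ransford, 1995, Section 4.3) gives

$$|Q_{\vartheta^\epsilon}(w)|\le C\Delta^{h_F(w)}.$$

Choose $\kappa_1\in(\kappa,\kappa_F)$. On a small fixed disc about zero, the right side is at most $C\exp(-\kappa_1\log k\operatorname{Im}\sqrt w)$.

Take a cutoff $\psi$ equal to one near zero, whose order-two extension $\widetilde\psi$ is supported in this disc. Apply (7) to $g\widetilde\psi$ at $x$ and at zero, subtract, and integrate:

$$\int(g\psi-1)\,d\vartheta^\epsilon=\frac1\pi\int\bar\partial\widetilde\psi(w)\,\frac{g(w)}w\,Q_{\vartheta^\epsilon}(w)\,d^2w.$$

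The function $\bar\partial\widetilde\psi$ vanishes near zero and is $O((\operatorname{Im}\sqrt w)^2)$. In the coordinate $\sqrt w$, the integral is therefore bounded by

$$C\int_0^\infty y^2k^{-(\kappa_1-\kappa)y}\,dy=O(\tau^{-3}).\qquad\square$$

**Proof of Theorems 3 and 4.** Coverage follows from Lemma 3 and (5). For the lengths, consider any sequence of parameters, together with data in the event of Lemma 3. It suffices to show that every subsequence has a further subsequence along which the bounds hold.

By compactness and Montel's theorem, we may assume that $\nu_G\to\nu$, that $\phi$ converges, and that $\widehat m$ and $w_N$ converge locally uniformly. Denote the last limit by $w_\infty$. Let $Z$ and $\Omega$ refer to $(\rho_0,\nu)$. By interlacing, the spectrum of $G_+$ also has limit $\nu$. Lemma 2 then gives $Z(w_\infty(z))=z$, so $w_\infty$ is injective.

*Step 1: which penalties are reached.* The limit $\zeta_\infty$ of $\widehat\zeta$ satisfies

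$$\lim_{y\to\infty}\frac{\zeta_\infty(iy)}{iy}\ge1-\lim\frac{k}{T-N}>0.$$

Hence $w_\infty\circ\zeta_\infty$ is defined and nonconstant on some disc. By Rouché's theorem, $\widehat w(\mathcal Z)$ eventually contains a fixed disc in $\mathbb C\setminus\mathbb R_+$.

If $T/N\to\infty$, then $\zeta_\infty(z)=z$. The identity $w_\infty(Z(w))=w$ holds on the image of $w_\infty$, which is open and meets $\Omega$. By (8) and Lemma 1 it holds throughout $\Omega$. So $\widehat w(\mathcal Z)$ eventually contains any given compact subset of $\Omega$. Since the measures are real, bounds on such a set also hold on its conjugate.

*Step 2: the value of $\kappa_F$.* We claim that closed discs in $\Omega$ and its conjugate give

$$\sup_F\kappa_F\ge\frac{2}{\pi\sqrt{r(\rho_0,\nu)}}. \tag{10}$$

Let $D_1=D$ if $\Phi(0)>1$. Otherwise let $D_1=\mathbb C\setminus(-\infty,-x]$ for an arbitrarily small $x>0$; this domain has conformal radius $4x$. In both cases $\Phi\le1$ on $\partial D_1$.

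Let $\varphi_1:\mathbb D\to D_1$ be the normalized Riemann map. By symmetry it takes $[0,1)$ onto $D_1\cap\mathbb R_+$. The probability of leaving $D_1$ before hitting $\mathbb R_+$ is therefore

$$h(w)=\frac4\pi\operatorname{Im}\operatorname{artanh}\sqrt{\varphi_1^{-1}(w)}\ \sim\ \frac{4\operatorname{Im}\sqrt w}{\pi\sqrt{\varphi_1'(0)}}\qquad\text{as }w\to0.$$

Planar Brownian motion avoids any given point, and it immediately hits any arc at whose endpoint it starts. Fix a small disc about zero whose closure lies in $D_1$. Let $F$ exhaust the part of $\Omega$ and its conjugate outside this disc. By Lemma 1, $\lim h_F\ge h$. The reflected functions $h_F(\sigma^2)$ are harmonic and uniformly bounded near zero, so their derivatives converge. This proves (10).

*Step 3: the length of $\mathcal I(\bar s)$.* Take $F$ such that $\widehat w(\mathcal Z)$ and its conjugate eventually cover a bounded neighborhood of $F$, and let $\tau$ be as in Lemma 4. Every feasible measure has $\int x^{-1/2}d|\widetilde\Psi_{12}|\le\bar s\bar\lambda$, by the Cauchy–Schwarz inequality.

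Apply Lemma 4 to the difference of two feasible off-diagonal measures, with $g(w)=\operatorname{sinc}(\tau\sqrt w)$. Since $|g(x)|\le1/(\tau\sqrt x)$, the length of $\mathcal I(\bar s)$ is at most

$$2e^{\epsilon}\bar\lambda\bar s/\tau+O(\tau^{-3}).$$

*Step 4: the length of $\mathcal I(\infty)$.* Now take $g(w)=\operatorname{sinc}(\tau\sqrt w/2)$. The measure $\vartheta=\widetilde\Psi_{11}-\Psi_{11}$ has mass zero, so $Q_\vartheta(w)=w\int(x-w)^{-1}d\vartheta=O(\Delta)$ near $F$. Lemma 4, applied with $g^2$, gives

$$\int g^2\psi\,d\widetilde\Psi_{11}^\epsilon\le\int g^2\psi\,d\Psi_{11}^\epsilon+O(\tau^{-3})\le\frac{4e^\epsilon\bar s^2}{\tau^2}+O(\tau^{-3}).$$

By the Cauchy–Schwarz inequality, $|\int g\psi\,d\widetilde\Psi_{12}^\epsilon|\le(2e^\epsilon+o(1))\bar\lambda\bar s/\tau$ for every feasible measure. Apply Lemma 4 with $g$ to the difference of two feasible off-diagonal measures. The length of $\mathcal I(\infty)$ is then at most $(4e^\epsilon+o(1))\bar\lambda\bar s/\tau$.

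The disc found in Step 1 gives the bounds of order $\bar s/\log k$. When $T/N\to\infty$, use (10) and let $\epsilon\to0$ to obtain the constants. $\square$

### A.3 Lower bound

It suffices to prove Theorem 2 with a fixed multiple of $\epsilon$ in place of $\epsilon$, and for $\epsilon<1/24$. Let $\varphi_0$ be the Riemann map of $D$, and put

$$\varphi(w)=\varphi_0((1-2\epsilon)w),\qquad r_1=(1-2\epsilon)r,\qquad\tau=(1+6\epsilon)\frac2\pi\log k.$$

The set $K_0=\varphi(\overline{\mathbb D})$ is compact in $D$. Let $s_0\to\infty$ be a sequence with $\delta:=s_0/\log k\le\delta_0$, where $\delta_0\le1$ is chosen later. For $l\ge0$ define

$$t_l=\Big(l+\frac12\Big)\pi,\qquad x_l=\varphi\big(\tanh^2(t_l/\tau)\big),\qquad p_l=\frac{\operatorname{sinc}^4(\epsilon t_l)}{t_l},$$

$$\theta=2s_0^2\sqrt{r_1}/\tau,\qquad k_l=\lfloor\theta kp_l\sqrt{x_l}\rfloor.$$

These nodes and weights adapt the interpolation series behind Bernstein's inequality (Boas, 1954, Chapter 11).

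**Lemma 5.** *We have $x_l\ge c/\tau^2$, $\sum_lk_l\le C\delta^2k$, and*

$$\frac1k\sum_l\frac{k_l}{x_l}\le(1+o(1))s_0^2,\qquad\frac1k\sum_l\frac{(-1)^lk_l}{\sqrt{x_l}}=(1+o(1))\frac{s_0^2\sqrt{r_1}}\tau.$$

*Uniformly over $w$ at distance at least $c$ from $K_0$,*

$$\Big|\sum_l(-1)^lk_l\frac{\sqrt{x_l}}{x_l-w}\Big|\le k^{1/2-\epsilon/4}. \tag{11}$$

**Proof.** Uniformly in $l$, $\sqrt{x_l}\asymp\min\{1,t_l/\tau\}$. For fixed $l$, $\tau\sqrt{x_l}\to\sqrt{r_1}\,t_l$. The first three bounds follow, using dominated convergence and $\sum_lt_l^{-2}=1/2$.

Let $g$ be analytic near $K_0$. Integrate

$$g\big(\varphi(\tanh^2\sigma)\big)\,\frac{\operatorname{sinc}^4(\epsilon\tau\sigma)}{\sigma\cos(\tau\sigma)}$$

around the strip $|\operatorname{Im}\sigma|\le\pi/4$, on which $|\tanh\sigma|\le1$. The residues at $0$ and $\pm t_l/\tau$ give

$$\Big|g(0)-2\sum_l(-1)^lp_lg(x_l)\Big|\le Ce^{-(1-4\epsilon)\pi\tau/4}\sup_{K_0}|g|\le Ck^{-(1+\epsilon)/2}\sup_{K_0}|g|.$$

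The total rounding error in the $k_l$ is at most $\sum_l\min\{1,C\theta kt_l^{-5}\}\le k^{1/4}$. Taking $g=1$ and $g(x)=x/(x-w)$ proves the last two claims. $\square$

**The two priors.** By lower semicontinuity there is a finitely supported $\nu_1\in\mathcal N$ on $(0,\infty)$ with $\Phi_{\rho_0,\nu_1}>1$ on $K_0$. This inequality persists on a compact neighborhood $K$ of $K_0\cup\operatorname{supp}\nu_1$.

Let $\Lambda$ be a $k\times k$ diagonal matrix with $k_l$ entries equal to $x_l$ for each $l$. Its remaining entries lie in $\operatorname{supp}\nu_1$, with empirical distribution tending to $\nu_1$. Let $J_0$ be diagonal, equal to $(-1)^l$ in the positions assigned to $x_l$ and zero in the remaining positions.

Draw independently a uniform orthonormal $N\times k$ frame $O_1$ and a uniform orthogonal $k\times k$ matrix $O_2$. Put

$$B=\sqrt n\,O_1\Lambda^{1/2}O_2',\qquad J=O_2J_0O_2',\qquad O=O_1O_2'.$$

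Given these, let $\ell$ and $v$ be jointly normal, each $N(0,I_k)$, with $E[v\ell']=\varrho J$. The two priors correspond to $\varrho=\pm(1-\epsilon)$. Set

$$\lambda=\frac{(1-\epsilon)\bar\lambda}{s_0\sqrt k}\,G^{-1/2}J^2\ell,\qquad y=B\lambda+u,\qquad X_t=\frac B{\sqrt t}+U.$$

The vector $v$ is observed. It will be the direction of the target factor.

Choose $t_0<1$ close to one and $\delta_0$ small. Then $\nu_G\in\mathcal N$, and the following hold for all $t\in[t_0,1]$.

- The spectrum of $G/t$ and the set $K_0/t$ are at distance at least $c$ from the complement of $K$.
- By lower semicontinuity, $\Phi_{\rho,\nu_{G/t}}>1$ on $K$.

Below, constants do not depend on $t$ or on any further reduction of $\delta_0$. We use the notation of Lemma 2 for $X=X_t$, conditionally on $(O_1,O_2)$. The functions $\bar m$ and $w(\cdot)$ are nonrandom, and Lemma 2(iv) gives

$$w(z)\notin K\qquad\text{for }|z|\le C,\ \operatorname{Im}z\ge k^{-c}. \tag{12}$$

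Let $M_0\le M\le\log^2k$, where $M_0$ is a large constant, and put $\eta=M^{-3}$. Call a real $\xi$ with $|\xi|\le C$ *dense* if $\operatorname{Im}\bar m(\xi+i\eta)\ge M\eta$, and *sparse* otherwise. Let $\psi_\xi(x)=\psi((x-\xi)/\eta)$, where $\psi\ge0$ is a fixed smooth function equal to one on $[-1,1]$ and supported in $[-2,2]$.

**Lemma 6.** *If $\xi$ is sparse, then $\|E[\psi_\xi(A)\mid O_1,O_2]\|\le M^C/k$.*

**Proof.** For $z$ as in (12), $w$ is separated from the spectrum of $G/t$. It is bounded, since $Z(w)=z+o(1)$ and $Z(w)=w+O(1)$ at infinity. Thus $A_0(w)\asymp1$. Because $\Phi(w)<1$ and $\rho_0<1$,

$$|1-\rho f(w)|\ge1-\rho A_1-\rho|w|A_0>\sqrt{(1-\rho^2)A_0+\rho^2|w|^2A_0^2}-\rho|w|A_0\ge c.$$

By Lemma 2(iii), $\bar m$ is then bounded, and $ER$ is within $Ck^{-1}(\operatorname{Im}z)^{-C}$ of

$$R_0(w)=(1-\rho f(w))^{-1}(G/t-w)^{-1}.$$

Write $w(\xi+i\eta)=w_0+iy_0$. Since $w$ is a real polynomial in $(z,\bar m)$, sparsity gives $0<y_0\le CM\eta=CM^{-2}$. On a disc of radius $c$ about $w_0$, the functions $Z$ and $R_0$ are analytic, bounded, and real on the real axis. A Taylor expansion gives

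$$Z(w_0)=\xi+O(M^{-4}),\qquad Z'(w_0)y_0=\eta+O(M^{-6}).$$

Hence $Z'(w_0)\ge c/M$. On a disc $\mathcal D$ about $w_0$, whose radius is a small multiple of $1/M$, we therefore have

$$|Z(w_1)-Z(w_2)|\ge c|w_1-w_2|/M.$$

The image $Z(\mathcal D)$ contains a disc of radius $c/M^2$ about $\xi$. Let $w_*$ be the inverse of $Z$ on that disc.

On the connected set $\{|z-\xi|\le4\eta,\ \operatorname{Im}z\ge k^{-c}\}$, the point $w(z)$ cannot reach $\partial\mathcal D$, by Lemma 2(iii). Consequently

$$\|ER(z)-R_0(w_*(z))\|\le CMk^{-1}|\operatorname{Im}z|^{-C}.$$

After increasing $C$, this holds for all non-real $z$ with $|z-\xi|\le4\eta$, by conjugation and the bound $\|R\|\le1/|\operatorname{Im}z|$.

Apply (7) to an extension of $\psi_\xi$ of sufficiently high fixed order, supported in this disc. The analytic term $R_0\circ w_*$ integrates to zero, and the remainder is at most $M^C/k$. This last step is in the spirit of Haagerup and Thorbjørnsen (2005). $\square$

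**Lemma 7.** *Under either prior, the mutual information between $v$ and $(X_1,y)$ is at most $C\delta^2$.*

**Proof.** Let $H_t$ be the mutual information between $v$ and $(X_t,y)$. Since $v$ is independent of $(O_1,O_2)$, data processing gives

$$H_t\le-\tfrac12\log\det(I-\varrho^2J^2)\le Ck.$$

Fix $t$ and write $X=X_t$. Let $\mathcal L(X,y,v)$ be the joint density divided by the product of the densities of $(X,y)$ and $v$. Put $a=\nabla_v\log\mathcal L$ and $\Xi=\nabla_X\log\mathcal L$. Then

$$H_t\le\tfrac12E\|a\|^2,\qquad\frac{dH_t}{dt}=-\frac1{2t}E\|\Xi\|_F^2. \tag{13}$$

The inequality is the Gaussian logarithmic Sobolev inequality (Gross, 1975), applied conditionally on $(X,y)$. The equality is the difference of de Bruijn's identities for $B+\sqrt tU$ given $y$ and given $(y,v)$. They apply because $B$ is bounded.

Differentiating the conditional density of $v$ gives $a=E[\gamma\mid X,y,v]$, where

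$$\gamma=\frac{\varrho J\ell-\varrho^2J^2v}{1-\varrho^2}.$$

Conditionally on $(O_1,O_2,X)$, the vector $(\gamma,v,\ell,u)$ is centered normal, with

$$E[\gamma v']=0,\qquad E[\gamma\ell']=\varrho J,\qquad E[\gamma\gamma']=\frac{\varrho^2}{1-\varrho^2}J^2. \tag{14}$$

Recall that $\operatorname{tr}J^2\le C\delta^2k$.

*Step 1: smooth statistics carry little information.* For real $|\xi|\le C$, let

$$W=W_\xi=((A-\xi)^2+\eta^2)^{-1}=\eta^{-1}\operatorname{Im}R(\xi+i\eta),$$

$$\widetilde y=\frac{X'y}{\sqrt N}=\frac{(1-\epsilon)\bar\lambda}{s_0}\,\frac{X'O}{\sqrt n}J^2\ell+\frac{X'u}{\sqrt N}.$$

The norms of $X'O/\sqrt n$ and $X/\sqrt N$ have bounded moments of every fixed order. Given $(O_1,O_2,X)$, the means of $\gamma'W\widetilde y$ and $v'W\widetilde y$ are bounded multiples of

$$\Gamma=n^{-1/2}\operatorname{tr}(JO'XW).$$

By Lemma 2(iii), the mean of $\Gamma$ given $(O_1,O_2)$ is within $M^C$ of

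$$\frac{\sqrt t}{\eta}\operatorname{Im}\sum_l(-1)^lk_l\frac{\sqrt{x_l}}{x_l-t\,w(\xi+i\eta)}.$$

This sum is bounded by (11) and (12). The gradient of $\Gamma$ in $U$ has norm at most $M^C(1+\|X'O\|/\sqrt n)$. Hence every fixed $L^q$ norm of $\Gamma$ is at most $C_qM^Ck^{1/2-\epsilon/4}$.

For centered jointly normal vectors, $\operatorname{var}(b_1'b_2)\le2\operatorname{tr}[\operatorname{var}(b_1)\operatorname{var}(b_2)]$. Jensen's inequality, (14) and $\delta\ge1/\log k$ now give

$$E(a'Wv)^2+E(a'W\widetilde y)^2\le E(\gamma'Wv)^2+E(\gamma'W\widetilde y)^2\le M^C\delta^2k. \tag{15}$$

*Step 2: a regular event.* Put $S=X'X$. Let $\mathcal A$ be the event that $\|A\|\le C_0$, that $S\succeq c_0NI$, and that

$$v'Wv\ge Mk/2,\qquad\widetilde y'W\widetilde y\ge c_0Mk/2,\qquad|v'W\widetilde y|\le k^{2/3} \tag{16}$$

at every dense point of the grid $\eta\mathbb Z\cap[-C_0-1,C_0+1]$. We claim that $P(\mathcal A^c)=O(k^{-10})$ for suitable $c_0$ and $C_0$.

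The bound on $\|A\|$ follows from $\|U'U-NI\|+\|B'U\|\le Cn$, which fails with probability at most $e^{-ck}$.

For the bound on $S$, a fixed unit vector $b$ satisfies $P(\|Xb\|\le x\sqrt N)\le(Cx)^N$. Take a union bound over a $cx$-net of size $(C/x)^k$. Since $\rho_0<1$, a small fixed $x$ gives the claim.

For (16), condition on $(O_1,O_2,X)$ with the first two bounds in force. The three means are $\operatorname{tr}W$, at least $c_0\operatorname{tr}W$, and $O(|\Gamma|)$. The fluctuations have $L^q$ norms at most $C_qM^C\sqrt k$. At a dense point $E\operatorname{tr}W\ge Mk$, and $\operatorname{tr}W$ concentrates by Lemma 2(ii). Markov's inequality with a large $q$ completes the claim.

In particular, $E[\|a\|^2\mathbf 1_{\mathcal A^c}]\le(E\|\gamma\|^4P(\mathcal A^c))^{1/2}\le\delta^2$.

*Step 3: rotation invariance.* For orthogonal $V_1$ and $V_2$,

$$\mathcal L(V_1XV_2',V_1y,V_2v)=\mathcal L(X,y,v).$$

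Let $a_y=\nabla_y\log\mathcal L$. Differentiating at the identity gives

$$\Xi X'-X\Xi'=ya_y'-a_yy',\qquad X'\Xi-\Xi'X=av'-va'.$$

With $V=\Xi'X$ and $b=\sqrt N X'a_y$, these two identities imply

$$SV-VS=av'S-va'S+b\widetilde y'-\widetilde yb'. \tag{17}$$

Work on $\mathcal A$, at a dense grid point. Let $\Pi$ be the orthogonal projection on the span of $W^{1/2}v$ and $W^{1/2}\widetilde y$. Put

$$v_0=v-\widetilde y\,\frac{\widetilde y'Wv}{\widetilde y'W\widetilde y}.$$

Multiply (17) on the left by $(I-\Pi)W^{1/2}$ and on the right by $Wv_0$. The last three terms vanish, leaving

$$(v'SWv_0)(I-\Pi)W^{1/2}a=n(I-\Pi)W^{1/2}\big[(A-\xi)V-V(A-\xi)\big]Wv_0.$$

The matrices $S$ and $W$ commute, so (16) gives $v'SWv_0\ge c_0Nv'Wv/2$. Also $v_0'Wv_0\le v'Wv$ and $\|W^{1/2}(A-\xi)\|\le1$. Using $n^2=Nk$, we obtain

$$\|(I-\Pi)W^{1/2}a\|^2\le\frac C{NM}\big(\|VW^{1/2}\|_F^2+\|W^{1/2}V\|_F^2\big).$$

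The bounds (16) also give

$$\|\Pi W^{1/2}a\|^2\le\frac C{Mk}\big[(a'Wv)^2+(a'W\widetilde y)^2\big].$$

*Step 4: summing over the grid.* On $\mathcal A$, every eigenvalue of $A$ lies within $\eta$ of a grid point. Hence

$$\|a\|^2\le2\eta^2\sum_{\xi\text{ dense}}a'W_\xi a+\sum_{\xi\text{ sparse}}a'\psi_\xi(A)a.$$

For the first sum, use Step 3 and (15), together with $\sum_\xi\eta^2W_\xi\preceq CI$ and $\|V\|_F^2\le CN\|\Xi\|_F^2$. For each term of the second sum, Jensen's inequality, (14) and Lemma 6 give

$$E[a'\psi_\xi(A)a]\le E[\gamma'\psi_\xi(A)\gamma]\le M^C\delta^2.$$

There are $O(M^3)$ grid points. With (13), we conclude that for constants $C_1$ and $q$,

$$\frac{dH_t}{dt}\le-\frac M{C_1}\big(H_t-C_1M^q\delta^2\big),\qquad t_0\le t\le1,\quad M_0\le M\le\log^2k. \tag{18}$$

*Step 5: integrating.* Start at $t_0$ with $M=\log^2k$. Since $H_{t_0}\le Ck$, after time $O(1/\log k)$ we have $H_t\le2C_1M^q\delta^2$.

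Now halve $M$ repeatedly. If $H_t\le2C_1(2M)^q\delta^2$, then (18) gives $H_t\le2C_1M^q\delta^2$ after a further time $C_1(q+1)/M$. Stop when $M\in[M_1,2M_1)$, where $M_1\ge M_0$ is a constant. The total time is at most $C/M_1+o(1)$, which is below $1-t_0$ for large $M_1$. Since $H_t$ is nonincreasing, $H_1\le C\delta^2$. $\square$

**Proof of Theorem 2.** The two priors give the same marginal laws of $v$ and of $(X_1,y)$. By Lemma 7 and Pinsker's inequality, each joint law is within $C\delta_0$ in total variation of the product of these marginals. Choose $\delta_0$ so that the two joint laws are within $\epsilon$ of each other.

We have $\|G^{-1}\|\le C\log^2k$, $\int x^{-1}d\nu_1<\infty$ and $s_0\to\infty$. Lemma 5 and Chebyshev's inequality therefore give $P(\|\lambda\|\le\bar\lambda)\to1$ and

$$\frac{v'G^{-1}v}{\|v\|^2}\le(1+o_p(1))s_0^2,\qquad\frac{v'\lambda}{\|v\|}=\pm(1+o_p(1))(1-\epsilon)^2\,\frac{\bar\lambda s_0\sqrt{r_1}}\tau.$$

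Now choose

$$s_0=\min\big\{\max(\bar s,\sqrt{\log k}),\ \delta_0\log k\big\},\qquad\iota=(1-\epsilon)\frac{\min\{\bar s,\delta_0\log k\}}{s_0}<1.$$

Carry out the construction with $N-1$ assets and $k-1$ factors. This changes the normalizations by factors $1+o(1)$. Append one asset and one factor, replacing $B$ by $\operatorname{diag}(B,\sqrt{nk})$ and $\lambda$ by $(\lambda',0)'$. The new observations and the first-pass residuals are independent of everything else, and have the same law under both priors.

Rotate the factor coordinates, by a measurable function of $v$, so that the unit vector $(\iota v'/\|v\|,\sqrt{1-\iota^2})'$ becomes $e_1$. Given the rotated parameters, the rotated data obey (3) with $\Sigma=I_N$. With probability tending to one, $\nu_G\in\mathcal N$ and

$$s^2\le(1+o(1))\iota^2s_0^2+1/k\le\bar s^2.$$

Moreover,

$$\lambda_1=\pm(1+o_p(1))\,\frac{(1-\epsilon)^3\sqrt{1-2\epsilon}}{1+6\epsilon}\;\frac\pi2\sqrt r\,\bar\lambda\,\min\Big\{\frac{\bar s}{\log k},\delta_0\Big\}.$$

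The sign of any estimator is a test between the two priors, so its two error probabilities sum to at least $1-\epsilon$. When this test errs, $|\widehat\lambda-\lambda_1|\ge|\lambda_1|$, except on an event of vanishing probability. The theorem follows. $\square$

**Proof of Theorem 1.** Theorem 2, with $\nu$ the point mass at zero and $\epsilon<1/2-\alpha$, gives the lower bound in (ii). Applied along a subsequence, it also gives necessity in (i).

Theorem 3 and the estimator zero give the upper bound in (ii). Theorem 3 with $\max\{\bar s,1\}$ in place of $\bar s$ gives sufficiency in (i).

For the lower bound in (iii), apply Theorem 2 with $r(\rho_0,\nu)$ arbitrarily close to $r_*$. For the upper bound, every sequence of parameters has a subsequence along which $\nu_G$ converges weakly on $[0,\infty]$. Theorem 3 applies to that subsequence with $r(\rho_0,\nu)\le r_*$. $\square$
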